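# SHARP CONVERGENCE ORDERS OF ONE-PARAMETRIC SCHEMES FOR MATHEMATICAL PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS UNDER HÖLDER ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**
Bouza, Quintana and Still estimated how fast the critical points of seven smoothing and regularisation schemes approach a critical point of a mathematical program with complementarity constraints (MPCC) as the parameter $\tau$ tends to zero. They assume linear independence, strict complementarity and a non-singular reduced Hessian. We replace these three conditions by bounded multipliers and an error bound with exponent $1/k$ for the critical point system of the MPCC. For $C^{2,\gamma}$ data with $\gamma=\min\{k-1,1\}$, the distance to the critical set is $O(\tau^{e(k)})$ for both smoothing schemes and for the Scholtes scheme, where $e(k)=\min\{1/(2k+1),\,2/(5k)\}$. It is $O(\tau^{2e(k)})$ for the Lin–Fukushima scheme and $O(\tau^{1/k})$ for the other three. Under these hypotheses all exponents are optimal for every real $k\ge1$. Under MPCC-LICQ and quadratic growth, componentwise smoothing has exact order $\tau$, $\tau^{1/2}$ or $\tau^{1/3}$, which improves the bound $O(\tau^{1/4})$ of Ralph and Wright.

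**KEYWORDS:** complementarity constraints, smoothing, regularisation, degenerate critical point, error bound, order of convergence.

**MSC:** 90C30, 90C31, 90C33.

**RESUMEN**
Se estudian siete esquemas paramétricos para problemas con restricciones de complementariedad. Suponiendo datos suficientemente suaves, multiplicadores acotados y una cota de error de tipo Hölder, se obtiene el exponente óptimo para la distancia de los puntos críticos de cada esquema al conjunto crítico del problema original. No se requiere complementariedad estricta ni una condición de segundo orden.

**PALABRAS CLAVE:** restricciones de complementariedad, suavización, regularización, cota de error, orden de convergencia.

## 1. INTRODUCTION

Let $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^q$ and $r,s:\mathbb R^n\to\mathbb R^m$, $m\ge 1$, be $C^2$ functions. We consider the MPCC

$$(\mathcal P):\quad \min f(x)\quad\text{s.t.}\quad x\in\mathcal M=\{x\mid g(x)\le0,\ \ r_i(x),s_i(x)\ge0,\ \ r_i(x)s_i(x)=0,\ i=1,\dots,m\}.$$

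A one-parametric scheme keeps $f$ and $g\le0$, and replaces the remaining constraints by a system that depends on $\tau>0$. We study the seven systems compared in [2]. Throughout the list, $i=1,\dots,m$.

$$\begin{array}{lll}
(\mathcal Q_\tau):& r_i,s_i\ge0,\quad r_is_i=\tau, & [3]\\
(\mathcal P_\tau):& r_i,s_i\ge0,\quad r^Ts=\tau, & [2]\\
(\mathcal R^{S}_\tau):& r_i,s_i\ge0,\quad r_is_i\le\tau, & [15]\\
(\mathcal R^{LF}_\tau):& r_is_i\le\tau^2,\quad (r_i+\tau)(s_i+\tau)\ge\tau^2, & [11]\\
(\mathcal R^{K}_\tau):& r_i,s_i\ge-\tau,\quad (r_i-\tau)(s_i-\tau)\le0, & [7]\\
(\mathcal R^{SU}_\tau):& r_i,s_i\ge0,\quad r_i+s_i\le\phi^{SU}(r_i-s_i), & [16]\\
(\mathcal R^{SK}_\tau):& r_i,s_i\ge0,\quad \phi^{SK}(r_i-\tau,s_i-\tau)\le0. & [8]
\end{array}$$

Here

$$\phi^{SU}(a)=\begin{cases}|a|,&|a|\ge\tau,\\ \tau\theta(a/\tau),&|a|<\tau,\end{cases}\qquad \phi^{SK}(a,b)=\begin{cases}ab,&a+b\ge0,\\ -(a^2+b^2)/2,&a+b<0,\end{cases}$$

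and $\theta\in C^2[-1,1]$ satisfies $\theta(\pm1)=1$, $\theta'(\pm1)=\pm1$, $\theta''(\pm1)=0$ and $\theta''>0$ on $(-1,1)$. We say that the first four schemes are of *type A* and the last three of *type B*.

Bouza, Quintana and Still [2, Section 4] work near a critical point $\bar x$ at which MPCC-LICQ, MPCC-SC and MPCC-SOC hold (see Section 2). They bound the distance from the critical points of the schemes to $\bar x$ by $O(\sqrt\tau)$ in the first three cases and by $O(\tau)$ in the others. For $\mathcal Q_\tau$ this goes back to [3]. The recent uniqueness and index theorems of Lämmel and Shikhman [9, 10] also concern non-degenerate points.

Without strict complementarity, the estimates we know for these schemes concern minimisers. Ralph and Wright [13] consider a strongly stationary point with a second order sufficient condition. They obtain $O(\sqrt\tau)$ or $O(\tau)$ for $\mathcal R^S_\tau$, and $O(\tau^{1/4})$ for $\mathcal Q_\tau$ under MPCC-LICQ. Examples with order $\tau^{1/3}$ are known, see [3, 13]. At a minimiser of order $\omega$, the analysis of $\mathcal Q_\tau$ in [3] gives $O(\tau^{1/(2\omega)})$. Hölder stability under perturbations of the data of an MPCC, a related question, is studied in [5].

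The goal of this paper is to find the best possible orders when the critical points of $\mathcal P$ may be degenerate, non-isolated and non-optimal. We assume that the critical point system of $\mathcal P$ has an error bound with exponent $1/k$. On compact sets, and provided $\mathcal P$ has a critical point, this holds for some $k$ if the data are analytic. It holds with $k=1$ if $f$ is quadratic and $g,r,s$ are affine. For $C^{2,\min\{k-1,1\}}$ data, critical points of the schemes with bounded multipliers lie within the following distances of the critical set of $\mathcal P$.

| Scheme | $1\le k\le2$ | $k\ge2$ |
|---|---|---|
| $\mathcal Q_\tau,\ \mathcal P_\tau,\ \mathcal R^S_\tau$ | $O(\tau^{1/(2k+1)})$ | $O(\tau^{2/(5k)})$ |
| $\mathcal R^{LF}_\tau$ | $O(\tau^{2/(2k+1)})$ | $O(\tau^{4/(5k)})$ |
| $\mathcal R^K_\tau,\ \mathcal R^{SU}_\tau,\ \mathcal R^{SK}_\tau$ | $O(\tau^{1/k})$ | $O(\tau^{1/k})$ |

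Every entry is attained, even by KKT points and under MPCC-LICQ. For $k>1$, the first two rows do not follow by inserting the critical point into the error bound, which gives only $\tau^{1/(3k)}$ in the first row. We first move the point so as to reduce its residual. This step uses the symmetry of the Hessian, through a matrix bound of Mehrmann and Poloni [12].

Under MPCC-LICQ we prove two further results. Theorem 4.3 recovers the orders of [2] for type A under weaker hypotheses, and gives the exact order of $\mathcal Q_\tau$ at isolated critical points with $k=1$. Theorem 4.4 improves the exponent $1/(2\omega)$ for every $\omega\ge2$.

Section 2 introduces the error bound. Section 3 derives the properties of the critical points of each scheme. Section 4 contains the distance estimates and the examples, and Section 5 the conclusions. A lemma from linear algebra is proved in Appendix A.

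We write $\|\cdot\|$ for the Euclidean norm and $d(x,\mathcal A)$ for the distance from $x$ to a set $\mathcal A$. A function is $C^{2,\gamma}$ if its Hessian is locally Hölder continuous with exponent $\gamma$, and $C^{2,0}=C^2$. The letters $c,C$ denote positive constants that do not depend on $\tau$ or on the point under consideration.

## 2. PRELIMINARIES

### 2.1. MPCC theory

A constraint function $g_j$, $r_i$ or $s_i$ is *active* at $\bar x\in\mathcal M$ if it vanishes there. The set of biactive indices is $I_{rs}(\bar x)=\{i\mid r_i(\bar x)=s_i(\bar x)=0\}$.

*MPCC-LICQ* holds at $\bar x$ if the gradients of the active functions are linearly independent. *MPCC-MFCQ* holds if no non-trivial combination of these gradients, with non-negative coefficients for the $\nabla g_j$, vanishes.

For $\lambda=(\mu,\rho,\sigma)\in\mathbb R^{q+2m}$ put
$$L(x,\lambda)=f(x)+\mu^Tg(x)-\rho^Tr(x)-\sigma^Ts(x).$$

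**Definition 2.1.** *A point $x\in\mathcal M$ is a critical point of $\mathcal P$ if, for some $\lambda$, we have $\nabla_xL(x,\lambda)=0$ and $\mu_jg_j(x)=\rho_ir_i(x)=\sigma_is_i(x)=0$ for all $i,j$. The set of these points is denoted by $\Phi$.*

We assume throughout that $\Phi\neq\emptyset$. As in [2], no signs are imposed on $\lambda$. Under MPCC-LICQ the multiplier $\bar\lambda$ of $\bar x\in\Phi$ is unique, and critical points are the generalized critical (g.c.) points of [2]. In that case:

- *MPCC-SC* means that $\bar\mu_j\ne0$ for all active $g_j$, and $\bar\rho_i\bar\sigma_i\ne0$ for all $i\in I_{rs}(\bar x)$.
- *MPCC-SOC* means that the form $\nabla_x^2L(\bar x,\bar\lambda)$ is non-singular on the orthogonal complement of the active gradients.

A point $\bar x\in\mathcal M$ is a *local minimiser of order $\omega$* if $f(y)\ge f(\bar x)+c\|y-\bar x\|^\omega$ for all $y\in\mathcal M$ near $\bar x$.

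Under MPCC-LICQ, the functions active at $\bar x$ can be completed to a $C^2$ coordinate system centred at $\bar x$. This is the *canonical transformation* of [2, 3].

### 2.2. Error bounds

We measure the violation of the conditions in Definition 2.1 by the residual

$$\begin{aligned}E(x,\lambda)={}&\|\nabla_xL(x,\lambda)\|+\sum_j\big(\max\{g_j,0\}+\min\{|g_j|,|\mu_j|\}\big)\\&+\sum_i\big(|\min\{r_i,s_i\}|+\min\{|r_i|,|\rho_i|\}+\min\{|s_i|,|\sigma_i|\}\big),\end{aligned}$$

where all functions are evaluated at $x$. It vanishes exactly when $x\in\Phi$ with multiplier $\lambda$.

**Definition 2.2.** *Let $k\ge1$ and let $Z$ be a compact set of pairs $(x,\lambda)$. Problem $\mathcal P$ has order $k$ on $Z$ if*
$$d(x,\Phi)\le C\,E(x,\lambda)^{1/k}\tag{2.1}$$
*on a neighbourhood of $Z$. It has order $k$ at $\bar x$ if it has order $k$ on $\{\bar x\}\times\{\|\lambda\|\le\Lambda\}$ for every $\Lambda>0$.*

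This property involves only $\mathcal P$ and not the schemes. We collect some standard sufficient conditions.

**Proposition 2.1.** *Let $Z$ be compact. If the data are analytic, then $\mathcal P$ has some finite order on $Z$. If $f$ is quadratic and $g,r,s$ are affine, it has order $1$ on $Z$.*

*Proof:* Take a closed box $Z'$ with $Z$ in its interior. If $E$ has no zero in $Z'$, then (2.1) is trivial. Otherwise let $Z_0$ be the set of these zeros, so that $d(x,\Phi)\le d((x,\lambda),Z_0)$.

For analytic data, $E$ is continuous and subanalytic. The Łojasiewicz inequality [1, Section 6] then gives $d(\cdot,Z_0)\le CE^{1/k}$ on $Z'$ for some $k\ge1$.

In the second case, replace the Euclidean norm in $E$ by the $1$-norm. Then $Z'$ is a finite union of polytopes on which $E$ is affine. On those that meet $Z_0$, Hoffman's bound [6] gives $d(\cdot,Z_0)\le CE$. On the others, $E$ is bounded away from zero. $\square$

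For $y\in\mathcal M$, let $\kappa(y)$ be the distance from $\nabla f(y)$ to the span of the gradients of the functions active at $y$. Under MPCC-LICQ, the order can be tested with $\kappa$.

**Lemma 2.1.** *Let MPCC-LICQ hold at $\bar x\in\mathcal M$. If $d(y,\Phi)^k\le C\kappa(y)$ for all $y\in\mathcal M$ near $\bar x$, then $\mathcal P$ has order $k$ at $\bar x$.*

*Proof:* Let $x$ be near $\bar x$, let $\|\lambda\|\le\Lambda+1$ and put $\varepsilon=E(x,\lambda)$. It suffices to treat small $\varepsilon$.

Let $A$ be the set of constraint functions whose absolute value at $x$ is at most $\varepsilon$. All of them are active at $\bar x$, and $A$ contains $r_i$ or $s_i$ for each $i$. Every function outside $A$ has the feasible sign at $x$, and its multiplier is at most $\varepsilon$ in absolute value.

In canonical coordinates, set the coordinates of $x$ that belong to $A$ to zero. This gives $y\in\mathcal M$ with $\|y-x\|\le C\varepsilon$ and $\kappa(y)\le\|\nabla_xL(y,\lambda)\|+C\varepsilon\le C\varepsilon$. Hence $d(x,\Phi)\le C\varepsilon+C\varepsilon^{1/k}$. $\square$

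**Proposition 2.2.** *Let MPCC-LICQ hold at $\bar x\in\Phi$. Suppose that MPCC-SC and MPCC-SOC hold, or that $\bar x$ is a local minimiser of order $2$. Then*
$$\kappa(y)\ge c\|y-\bar x\|\quad\text{for all }y\in\mathcal M\text{ near }\bar x.\tag{2.2}$$

*Proof:* We use canonical coordinates, which change $\kappa$ only by bounded factors. If (2.2) fails, there are feasible points $y_\nu\to0$, $y_\nu\neq0$, with $\kappa(y_\nu)=o(\|y_\nu\|)$. Passing to a subsequence, we may assume that they have the same active functions and that $y_\nu/\|y_\nu\|\to\xi$.

Let $T$ be the set of coordinates that are not active constraints at $y_\nu$. Then $y_\nu$ is supported in $T$, and $\nabla_Tf(y_\nu)=o(\|y_\nu\|)$. Therefore
$$\nabla_Tf(0)=0,\qquad\nabla^2_{TT}f(0)\,\xi_T=0.$$
It follows that $f(y_\nu)-f(0)=o(\|y_\nu\|^2)$, so $\bar x$ is not a minimiser of order $2$.

Under MPCC-SC, the first equation shows that $T$ contains no coordinate $g_j$ and no biactive coordinate. The active member of a non-biactive pair vanishes on $\mathcal M$ near $\bar x$, so it is not in $T$ either. The second equation then contradicts MPCC-SOC. $\square$

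Condition (2.2) implies that $\bar x$ is isolated in $\Phi$ and that $\mathcal P$ has order $1$ at $\bar x$. So the setting of [2] belongs to the case $k=1$.

## 3. THE CRITICAL POINTS OF THE SCHEMES

A feasible point $x$ of a scheme is *critical* if $\nabla f(x)$ is a linear combination of the gradients of its active constraints. In particular, KKT points are critical.

Apart from $g\le0$, the constraints of the schemes are $C^1$ functions of $(r(x),s(x))$. The chain rule therefore turns such a combination into a vector $\lambda$ with
$$\nabla_xL(x,\lambda)=0,\qquad g(x)\le0,\qquad\mu_jg_j(x)=0\quad\text{for all }j.\tag{3.1}$$
We call a pair $(x,\lambda)$ obtained in this way a *critical pair* of the scheme. We put
$$\delta=\sqrt\tau\ \text{ for }\mathcal Q_\tau,\mathcal P_\tau,\mathcal R^S_\tau,\qquad\delta=\tau\ \text{ for the other four schemes}.$$

At a given critical pair, we interchange $(r_i,\rho_i)$ and $(s_i,\sigma_i)$ where necessary, so that
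$$r_i(x)\le s_i(x)\quad\text{for all }i.\tag{3.2}$$
This changes neither $L$ nor $E$. In $\mathcal R^{SU}_\tau$ it only replaces $\theta(t)$ by $\theta(-t)$ for the index concerned. By (3.1) and (3.2),
$$E(x,\lambda)\le\sum_i\big(2|r_i|+\min\{|s_i|,|\sigma_i|\}\big).\tag{3.3}$$

### 3.1. Cases $\mathcal Q_\tau$, $\mathcal P_\tau$, $\mathcal R^S_\tau$ and $\mathcal R^{LF}_\tau$

**Lemma 3.1.** *At a critical pair of a scheme of type A, for every $i$,*
$$|r_i|\le\delta,\qquad s_i\ge0,\qquad|\sigma_i|s_i^2\le|\rho_i|\delta^2.\tag{3.4}$$

*Proof:* For $\mathcal Q_\tau$, $\mathcal P_\tau$ and $\mathcal R^S_\tau$ we have $0\le r_i\le s_i$ and $r_is_i\le\tau$. The multipliers have the form $\rho_i=\nu_i-\eta_is_i$ and $\sigma_i=\nu_i'-\eta_ir_i$, with $\nu_ir_i=\nu_i's_i=0$. Hence
$$\rho_ir_i=\sigma_is_i,\tag{3.5}$$
and multiplying by $s_i$ gives (3.4).

For $\mathcal R^{LF}_\tau$, the numbers $r_i+\tau$ and $s_i+\tau$ are non-zero and have the same sign. They are positive, since otherwise $r_is_i>\tau^2$. The first constraint gives $r_i\le\tau$, and the second gives $s_i\ge0$.

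The two constraints are never active together, because $r_is_i=\tau^2$, $r_i+s_i=-\tau$ has no real solution. If the first is active, then $\sigma_is_i^2=\rho_i\tau^2$. If the second is active, then $\sigma_i(s_i+\tau)^2=\rho_i\tau^2$. If neither is active, then $\sigma_i=0$. $\square$

Since $\min\{s_i,|\sigma_i|\}\le(|\sigma_i|s_i^2)^{1/3}$, bounded critical pairs satisfy $E=O(\delta^{2/3})$. We now show that a smaller residual can be reached at a nearby pair. The tool is the following lemma, proved in Appendix A. Its constant does not depend on $H$, $\alpha$ or $\beta$.

**Lemma 3.2.** *For every $N$ there is a constant $C_N$ with the following property. Let $H$ be a symmetric $N\times N$ matrix, $J\subset\{1,\dots,N\}$, $\alpha,\beta>0$, and $u,p\in\mathbb R^N$ with $u_j\ge0$ for $j\in J$. Suppose that, for every $j$,*
$$|p_j|\le\beta\qquad\text{or}\qquad\big(j\in J\ \text{ and }\ u_j|p_j|\le\alpha\beta\big).\tag{3.6}$$
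*Then there is $h$ with $\|h\|_\infty\le C_N\alpha$ and $u_j+h_j\ge0$ for $j\in J$, such that, for every $j$,*
$$|(p+Hh)_j|\le C_N\beta\qquad\text{or}\qquad\big(j\in J\ \text{ and }\ u_j+h_j=0\big).\tag{3.7}$$

**Theorem 3.1.** *Let the data be $C^{2,\gamma}$, $0\le\gamma\le1$, and let $Z$ be compact. There is $C$ such that, for all $\tau,\alpha\in(0,1]$ and every critical pair $(x,\lambda)\in Z$ of a scheme of type A, some pair $(x',\lambda')$ satisfies*
$$\|(x',\lambda')-(x,\lambda)\|\le C\alpha,\qquad E(x',\lambda')\le C\big(\delta\alpha^{-1/2}+\alpha^{1+\gamma}\big).$$

*Proof:* Put $\beta=\delta\alpha^{-1/2}$, so that $\beta\ge\delta$ and $\delta^2=\alpha\beta^2$. Let $\Lambda\ge1$ be a bound for $\|\lambda\|$ on $Z$. We fix the labelling (3.2), introduce slack variables $b\in\mathbb R^m$ and $v\in\mathbb R^q$, and define
$$F(x,\lambda,b,v)=L(x,\lambda)+\sigma^Tb+\mu^Tv.$$
This function is $C^{2,\gamma}$, and
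$$\nabla_xF=\nabla_xL,\quad\nabla_\mu F=g+v,\quad\nabla_\rho F=-r,\quad\nabla_\sigma F=b-s,\quad\nabla_bF=\sigma,\quad\nabla_vF=\mu.$$

Let $J$ be the set of coordinates of $(b,v)$. Consider the point $u=(x,\lambda,b,v)$ with
$$v=-g(x),\qquad b_i=\begin{cases}s_i(x),&s_i(x)>\beta,\\0,&\text{otherwise},\end{cases}$$
and put $p=\nabla F(u)$ and $H=\nabla^2F(u)$.

By (3.1) and (3.4), we have $b,v\ge0$ and $|p_j|\le\beta$ for $j\notin J$. For the coordinates in $J$, we have $v_j|\mu_j|=0$, and either $b_i=0$ or
$$b_i|\sigma_i|=\frac{|\sigma_i|s_i^2}{s_i}\le\frac{\Lambda\delta^2}{\beta}=\Lambda\alpha\beta.$$
So Lemma 3.2 applies with $\Lambda\alpha$ in place of $\alpha$. It yields $u+h=(x',\lambda',b',v')$ with $\|h\|\le C\alpha$ and $b',v'\ge0$.

The points $u$ and $u+h$ stay in a fixed bounded set, and there are only finitely many labellings. Hence, with a uniform constant,
$$\|\nabla F(u+h)-p-Hh\|\le C\alpha^{1+\gamma}.$$
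By (3.7), each of the quantities
$$\|\nabla_xL(x',\lambda')\|,\quad|g_j(x')+v_j'|,\quad|r_i(x')|,\quad|s_i(x')-b_i'|,\quad\min\{v'_j,|\mu_j'|\},\quad\min\{b_i',|\sigma_i'|\}$$
is therefore at most $\varepsilon:=C(\beta+\alpha^{1+\gamma})$. Since $b',v'\ge0$, we get $g_j(x')\le\varepsilon$ and $s_i(x')\ge-\varepsilon$. Thus every term of $E(x',\lambda')$ is at most $2\varepsilon$. $\square$

### 3.2. Cases $\mathcal R^K_\tau$, $\mathcal R^{SU}_\tau$ and $\mathcal R^{SK}_\tau$

**Lemma 3.3.** *At a critical pair of a scheme of type B, for every $i$,*
$$|r_i|\le\tau,\qquad s_i\ge0,\qquad s_i>\tau\ \Rightarrow\ \sigma_i=0.\tag{3.8}$$
*Consequently $E(x,\lambda)\le3m\tau$.*

*Proof:* Feasibility gives $-\tau\le r_i\le\tau\le s_i$ for $\mathcal R^K_\tau$, and $0\le r_i\le\tau$ for $\mathcal R^{SK}_\tau$. Let $s_i>\tau$. Then the lower bound on $s_i$ is inactive. The nonlinear constraint is active only if $r_i=\tau$, and then its derivative with respect to $s_i$ is $r_i-\tau=0$. So $\sigma_i=0$.

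For $\mathcal R^{SU}_\tau$, convexity gives $\theta\le1$. If $s_i-r_i<\tau$, then $r_i+s_i\le\tau$, and (3.8) holds. If $s_i-r_i\ge\tau$, the nonlinear constraint has value $2r_i$ and gradient $(2,0)$ with respect to $(r_i,s_i)$. Then $r_i=0$ and $\sigma_i=0$.

The last assertion follows from (3.3). $\square$

### 3.3. Boundedness of the multipliers

The next lemma is the usual normalisation argument, cf. [15].

**Lemma 3.4.** *If MPCC-LICQ holds at $\bar x\in\mathcal M$, the critical pairs of the seven schemes with $x$ near $\bar x$ and $\tau$ small are uniformly bounded. Under MPCC-MFCQ, the same is true of those with $\mu\ge0$.*

*Proof:* Otherwise there is a sequence with $x\to\bar x$, $\tau\to0$, $\|\lambda\|\to\infty$ and $\lambda/\|\lambda\|\to\lambda^*\ne0$. By (3.1), (3.4) and (3.8), the components of $\lambda^*$ that belong to functions inactive at $\bar x$ are zero. Divide $\nabla_xL=0$ by $\|\lambda\|$ and pass to the limit. The resulting relation contradicts the constraint qualification. $\square$

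**Remark 3.1.** Under MPCC-LICQ, the schemes of type A satisfy LICQ near $\bar x$ for small $\tau>0$ [2, Section 3]. So our results cover all their g.c. points near $\bar x$.

For type B, the restriction to critical points is necessary. Every point at which LICQ fails is a g.c. point, whatever $f$ is. For instance, let $x=(a,b,z)$, $r=a$ and $s=b$. For every $z$, the point $(\tau,\tau,z)$ is a g.c. point of $\mathcal R^K_\tau$ and $\mathcal R^{SK}_\tau$, and $(0,\tau,z)$ is a g.c. point of $\mathcal R^{SU}_\tau$.

## 4. THE DISTANCE BETWEEN THE SOLUTIONS OF THE SCHEMES AND OF $\mathcal P$

We now combine Section 3 with the error bound, and show by examples that the exponents are optimal.

In Examples 4.1–4.3, the only constraint is $0\le a\perp b\ge0$, where $a$ and $b$ are the first two variables. So MPCC-LICQ holds. In each example we check that $\kappa(y)\ge c\|y-\bar x\|^k$ on $\mathcal M$ near a critical point $\bar x$. Then $\bar x$ is isolated in $\Phi$, and $\mathcal P$ has order $k$ at $\bar x$ by Lemma 2.1.

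### 4.1. Problems $\mathcal Q_\tau$, $\mathcal P_\tau$, $\mathcal R^S_\tau$ and $\mathcal R^{LF}_\tau$

The following theorem is the main result of the paper.

**Theorem 4.1.** *Let $\mathcal P$ have order $k\ge1$ on a compact set $Z$, and let the data be $C^{2,\gamma}$ with $\gamma=\min\{k-1,1\}$. Then, for all small $\tau>0$, every critical pair $(x,\lambda)\in Z$ of a scheme of type A satisfies*
$$d(x,\Phi)\le C\delta^{2e(k)},\qquad e(k)=\min\Big\{\frac1{2k+1},\frac2{5k}\Big\}.$$
*For every real $k\geq 1$ and each of the four schemes, the exponent cannot be increased.*

*Proof:* Apply Theorem 3.1 with $\alpha=\delta^{2/(3+2\gamma)}$. For this choice, $\delta\alpha^{-1/2}=\alpha^{1+\gamma}$. If $\tau$ is small, $(x',\lambda')$ lies in the neighbourhood of $Z$ on which (2.1) holds. Since $1+\gamma\le k$,
$$d(x,\Phi)\le\|x-x'\|+CE(x',\lambda')^{1/k}\le C\alpha+C\alpha^{(1+\gamma)/k}\le C\alpha^{(1+\gamma)/k}.$$
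The last power equals $\delta^{2/(2k+1)}$ if $k\le2$, and $\delta^{4/(5k)}$ if $k\ge2$. Optimality follows from the next two examples. $\square$

**Example 4.1.** *Let $1\le k\le2$, $x=(a,b,z)$, $\bar x=0$ and $f=-G$, where*
$$G=a+bz-\frac{|z|^{k+1}}{k+1}.$$

This function is $C^{2,k-1}$. Near $0$ there are three kinds of feasible points.

- If $a>0$, then $\kappa\ge1$.
- If $a=b=0$, then $\kappa=|z|^k$.
- If $a=0<b$, then $|z|=|G_b|\le\kappa$ and $b\le|G_z|+|z|^k\le2\kappa$.

So $\kappa\ge c\|x\|^k$.

For $t>0$ put $x_t=(t^{k+1},t^k,t)$. At this point $\nabla G=(1,t,0)=t^{-k}\nabla(ab)$ and $ab=t^{2k+1}$. Hence, for $t=\delta^{2/(2k+1)}$, it is a KKT point of each scheme of type A, and $\|x_t\|\ge\delta^{2/(2k+1)}$. $\square$

**Example 4.2.** *Let $k\ge2$, $x=(a,b,w,v,z)$, $\bar x=0$ and $f=-G$, where*
$$G=a+bw-\tfrac13w^3-vw^2+2v^3+\chi(v,z),\qquad\chi(v,z)=v\,(v^2+z^2)^{k/2}.$$

The function $\chi$ is smooth away from the origin and positively homogeneous of degree $k+1\ge3$. So $G$ is $C^{2,1}$, and it is a polynomial if $k$ is an even integer. We have $\chi_v\ge\|(v,z)\|^k$ and
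$$G_b=w,\qquad G_w=b-w^2-2vw,\qquad G_v=6v^2-w^2+\chi_v.$$
Again we distinguish three cases near $0$.

- If $a>0$, then $\kappa\ge1$.
- If $a=b=0$, then $3\kappa\ge G_v-2G_w=(w+2v)^2+2v^2+\chi_v\ge c\|x\|^k$.
- If $a=0<b$, then $|w|\le\kappa$. Hence $\|(v,z)\|^k\le G_v+w^2\le2\kappa$ and $b=G_w+w^2+2vw\le4\kappa$.

So $\kappa\ge c\|x\|^k$.

For $t>0$ put $x_t=(t^3,t^2,t,0,t^{2/k})$. At this point $\chi_v=t^2$ and $\chi_z=0$. Therefore $\nabla G=(1,t,0,0,0)=t^{-2}\nabla(ab)$, and $ab=t^5$. Hence, for $t=\delta^{2/5}$, it is a KKT point of each scheme of type A, and $\|x_t\|\ge\delta^{4/(5k)}$. $\square$

For $k=1$ and for even $k$, these examples are polynomial. So in those cases no additional smoothness can improve the exponent.

### 4.2. Problems $\mathcal R^K_\tau$, $\mathcal R^{SU}_\tau$ and $\mathcal R^{SK}_\tau$

**Theorem 4.2.** *Let $\mathcal P$ have order $k\ge1$ on a compact set $Z$. Then every critical pair $(x,\lambda)\in Z$ of a scheme of type B satisfies $d(x,\Phi)\le C\tau^{1/k}$. For every real $k\geq 1$ and each of the three schemes, the exponent cannot be increased.*

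*Proof:* Combine Lemma 3.3 with (2.1). Optimality follows from Example 4.3. $\square$

**Example 4.3.** *Let $x=(a,b,z)$ and $\psi(z)=|z|^{k+1}/(k+1)$. The function $\psi$ is $C^{2,\min\{k-1,1\}}$.*

For $\mathcal R^K_\tau$ and $\mathcal R^{SK}_\tau$ take
$$f=-(1-z)a+\tfrac12(b-1)^2-\psi(z),\qquad\bar x=(0,1,0).$$
Near $\bar x$ we have $\kappa=\|(b-1,|z|^k)\|$. For small $\tau$, the point $(\tau,1,\tau^{1/k})$ is a KKT point of both schemes, with multiplier $(1-z)/(1-\tau)$.

For $\mathcal R^{SU}_\tau$ take
$$f=-(1-z)(a+b)-\psi(z),\qquad\bar x=0.$$
Near $0$ we have $\kappa=|z|^k$ if $a=b=0$, and $\kappa\ge1/2$ otherwise. Choose $t_0\in(-1,1)$ with $\theta'(t_0)=0$. Strict convexity gives $\theta(t_0)>|t_0|$. So the equations
$$a-b=\tau t_0,\qquad a+b=\tau\theta(t_0),\qquad z=(\tau\theta(t_0))^{1/k}$$
define a feasible point with $a,b>0$. The active constraint has gradient $(1,1,0)$ there, and the point is a KKT point with multiplier $1-z$. $\square$

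A constraint qualification removes the condition on the multipliers.

**Corollary 4.1.** *Let $\mathcal P$ have order $k$ at $\bar x\in\mathcal M$, and let the data be $C^{2,\min\{k-1,1\}}$. Under MPCC-LICQ at $\bar x$, the estimates of Theorems 4.1 and 4.2 hold, for small $\tau$, at all critical points of the schemes in a fixed neighbourhood of $\bar x$. Under MPCC-MFCQ, they hold at all KKT points in such a neighbourhood.*

*Proof:* Take a bound $\Lambda$ from Lemma 3.4. For small $\varepsilon$, problem $\mathcal P$ has order $k$ on $Z=\{\|x-\bar x\|\le\varepsilon\}\times\{\|\lambda\|\le\Lambda\}$. $\square$

### 4.3. Problem $\mathcal Q_\tau$: exact orders

For $k=1$ and an isolated critical point, we can decide when the orders of [2] remain valid. Under MPCC-LICQ, define
$$D=\{i\in I_{rs}(\bar x)\mid\text{exactly one of }\bar\rho_i,\bar\sigma_i\text{ is zero}\}.$$

**Theorem 4.3.** *Let MPCC-LICQ and (2.2) hold at $\bar x\in\Phi$. The following statements hold for small $\tau>0$ and all critical points $x$ in a fixed neighbourhood of $\bar x$.*

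*(a) If $D=\emptyset$, then $\|x-\bar x\|\le C\delta$ for every scheme of type A.*

*(b) For $\mathcal Q_\tau$ we have $c\tau^\ell\le\|x-\bar x\|\le C\tau^\ell$, where*
$$\ell=\begin{cases}1,&I_{rs}(\bar x)=\emptyset,\\1/2,&I_{rs}(\bar x)\ne\emptyset\text{ and }D=\emptyset,\\1/3,&D\ne\emptyset.\end{cases}$$

*Proof:* Put $\Delta=\|x-\bar x\|$. By Lemmas 2.1 and 3.4, the multiplier $\lambda$ is bounded and $\Delta\le CE(x,\lambda)$. By (3.1) and (3.4), the multipliers of the functions inactive at $\bar x$ are $O(\delta^2)$. Subtracting $\nabla_xL(\bar x,\bar\lambda)=0$ from $\nabla_xL(x,\lambda)=0$ and using MPCC-LICQ, we obtain
$$\|\lambda-\bar\lambda\|\le C(\Delta+\delta^2).\tag{4.1}$$

(a) We estimate the terms of (3.3), applying the labelling (3.2) to $\bar\lambda$ as well. We always have $|r_i|\le\delta$. For the remaining term there are three cases.

- If $i$ is not biactive, then $\sigma_i=O(\delta^2)$.
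- If $i$ is biactive and $\bar\sigma_i\ne0$, then (3.4) and (4.1) give $s_i=O(\delta)$.
- If $i$ is biactive and $\bar\sigma_i=0$, then $\bar\rho_i=0$ because $D=\emptyset$. Hence $\min\{s_i,|\sigma_i|\}^3\le|\rho_i|\delta^2\le C(\Delta+\delta^2)\delta^2$.

Thus $\Delta\le C(\delta+\Delta^{1/3}\delta^{2/3})$, which implies $\Delta\le C\delta$.

(b) If $I_{rs}(\bar x)=\emptyset$, then $r_i=\tau/s_i$ and $\sigma_i$ are $O(\tau)$ for all $i$, so $\Delta=O(\tau)$. The other two upper bounds follow from (a) and from Corollary 4.1 with $k=1$.

For the lower bounds we do not use the labelling (3.2). The equation $r_i(x)s_i(x)=\tau$ always gives $\tau\le C\Delta$, and it gives $\tau\le C\Delta^2$ if $i$ is biactive. Finally let $i\in D$, say with $\bar\rho_i\ne0=\bar\sigma_i$. Relation (3.5) holds in either labelling. Together with (4.1), it yields
$$\tfrac12|\bar\rho_i|\tau\le|\rho_i|r_is_i=|\sigma_i|s_i^2\le C(\Delta+\tau)\Delta^2\le C\Delta^3.\qquad\square$$

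MPCC-SC implies $D=\emptyset$. By Proposition 2.2, Theorems 4.2 and 4.3(a) therefore contain the distance bounds for critical points in [2, Theorems 4.2–4.7]. They also allow $\bar\mu_j=0$ for active $g_j$, and biactive pairs whose multipliers are both zero.

### 4.4. Problem $\mathcal Q_\tau$: minimisers

**Theorem 4.4.** *Let $\bar x$ be a local minimiser of order $\omega\ge2$ at which MPCC-LICQ holds, and let $B$ be a sufficiently small closed ball centred at $\bar x$. For small $\tau>0$, the restriction of $\mathcal Q_\tau$ to $B$ has global minimisers. Each such minimiser $x_\tau$ is a KKT point of $\mathcal Q_\tau$ and satisfies*
$$\|x_\tau-\bar x\|\le C\tau^{\min\{2/(3\omega),\ 1/(2\omega-2)\}}.$$
*The exponent is optimal for $\omega=2$ and for every $\omega\ge4$.*

*Proof:* We use the following local coordinates centred at $\bar x$:

- $a_i=r_i$ and $b_i=s_i$ for biactive $i$;
- $u_i=r_is_i$ for the other indices $i$;
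- $v_j=-g_j$ for active $g_j$;
- further coordinates $z$ that complete the system.

Locally, the feasible set is given by $a,b,v\ge0$, $a_ib_i=\tau$ and $u_i=\tau$. So LICQ holds for $\tau>0$.

Let $f(0)=0$. The derivatives of $f$ at $0$ with respect to $a_i$ and $b_i$ are $\bar\rho_i$ and $\bar\sigma_i$. They are non-negative because $\bar x$ is a local minimiser. Put
$$I_+=\{i\in I_{rs}(\bar x)\mid\bar\rho_i\bar\sigma_i>0\},\qquad V=2\sum_{i\in I_+}\sqrt{\bar\rho_i\bar\sigma_i}.$$

We first construct a feasible point $y_\tau$ with $v=0$ and $z=0$. For $i\in I_+$, choose $a_i,b_i$ with $a_ib_i=\tau$ and $\bar\rho_ia_i=\bar\sigma_ib_i$. In every other biactive pair, give the value $\tau^{1/3}$ to a coordinate with zero multiplier, and the value $\tau^{2/3}$ to its partner. Taylor's formula gives
$$f(y_\tau)\le V\sqrt\tau+C\tau^{2/3}.\tag{4.2}$$

Hence minimisers $x_\tau$ exist. Any limit point of them lies in $\mathcal M\cap B$ and has $f\le0$, so it equals $\bar x$. For small $\tau$ they are therefore interior to $B$, and so they are KKT points. In particular $a_i\partial_{a_i}f=b_i\partial_{b_i}f$ at $x_\tau$, which gives $a_i,b_i=O(\sqrt\tau)$ for $i\in I_+$.

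Define $\hat x\in\mathcal M$ by setting the following coordinates of $x_\tau$ to zero: all $u_i$, both members of each pair in $I_+$, and the smaller member of every other biactive pair. Then $\|x_\tau-\hat x\|=O(\sqrt\tau)$. By the arithmetic–geometric mean inequality, $\nabla f(0)^T(x_\tau-\hat x)\ge V\sqrt\tau-C\tau$. Consequently
$$f(x_\tau)\ge f(\hat x)+V\sqrt\tau-C\sqrt\tau\,(\|\hat x\|+\sqrt\tau).$$
Since $f(x_\tau)\le f(y_\tau)$, inequality (4.2) and the growth condition yield
$$\|\hat x\|^\omega\le C\big(\tau^{2/3}+\sqrt\tau\,\|\hat x\|\big).$$
This proves the estimate.

For optimality, take the constraint $0\le a\perp b\ge0$. For $\omega=2$ we use the known example $f=a+b^2$, cf. [3, 13], whose minimiser has $b=(\tau/2)^{1/3}$. For $\omega\ge4$ we take $f=(1-z)(a+b)+|z|^\omega$. Its minimiser near $0$ has $a=b=\sqrt\tau$ and $z=(2\sqrt\tau/\omega)^{1/(\omega-1)}$. $\square$

The hypotheses of the $O(\tau^{1/4})$ estimate in [13] imply that $\bar x$ is a minimiser of order $2$, see [14]. So under those hypotheses the optimal bound is $O(\tau^{1/3})$. By Proposition 2.2, Theorem 4.3(b) then gives the exact order in each instance.

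The next example shows that MPCC-LICQ cannot be replaced by MPCC-MFCQ in Theorem 4.4.

**Example 4.4.** *Consider*
$$\min t\quad\text{s.t.}\quad w^2\le t,\quad a+b-w^2\le t,\quad0\le a\perp b\ge0.$$

MPCC-MFCQ holds at $0$. The first two constraints imply $t\ge\max\{w^2,(a+b)/2\}$, so $0$ is a minimiser of order $2$. The minimisers of $\mathcal Q_\tau$ have $a=b=t=w^2=\sqrt\tau$. Their distance from $0$ is therefore at least $\tau^{1/4}$. $\square$

## 5. CONCLUSIONS

Under an error bound of order $k$, bounded multipliers and $C^{2,\min\{k-1,1\}}$ data, we have determined the optimal convergence exponent of the critical points of all seven schemes.

At non-degenerate points, all schemes satisfy the same bound $O(\delta)$, as observed in [2]. Degeneracy separates them. The schemes of type B have order $\delta^{1/k}$. Those of type A can be as slow as $\delta^{2/(2k+1)}$ for $k\le2$, and $\delta^{4/(5k)}$ for $k\ge2$. For $\mathcal Q_\tau$ under MPCC-LICQ and (2.2), the loss occurs exactly when some biactive pair has one zero and one non-zero multiplier.

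The estimates are one-sided: they do not assert that every critical point of $\mathcal P$ is approached by critical points of a scheme. We have not determined whether the exponent in Theorem 4.4 is optimal for $2<\omega<4$.

## A PROOF OF LEMMA 3.2

We begin with a statement without sign constraints. The choice of a maximal minor and the resulting bound $\sqrt2$ are due to Mehrmann and Poloni [12].

**Lemma A1.** *Let $H$ be a symmetric $N\times N$ matrix and let $\|u\|_\infty,\|p\|_\infty\le1$. There is $h$ with $\|h\|_\infty,\|Hh\|_\infty\le2N$ and $(u+h)_j(p+Hh)_j=0$ for all $j$.*

*Proof:* Choose $S\subset\{1,\dots,N\}$ to maximise $|\det H_{SS}|$, where the empty determinant is $1$. Let $T$ be the complement of $S$. The equation $y=Hh$ is equivalent to
$$\begin{pmatrix}-h_S\\y_T\end{pmatrix}=X\begin{pmatrix}y_S\\h_T\end{pmatrix},\qquad X=\begin{pmatrix}-H_{SS}^{-1}&H_{SS}^{-1}H_{ST}\\H_{TS}H_{SS}^{-1}&H_{TT}-H_{TS}H_{SS}^{-1}H_{ST}\end{pmatrix}.$$
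The matrix $X$ is symmetric. Up to the signs of its rows, it is the principal pivot transform of $H$ on $S$. Tucker's formula [4, Section 4.1] gives, for every index set $U$,
$$|\det X_{UU}|=\frac{|\det H_{U'U'}|}{|\det H_{SS}|}\le1,$$
where $U'$ is the symmetric difference of $U$ and $S$. Sets with one element give $|X_{ii}|\le1$. Sets with two elements then give $|X_{ij}|\le\sqrt2$.

Now prescribe $y_S=-p_S$ and $h_T=-u_T$. The remaining components of $h$ and $y$ are at most $\sqrt2N$ in absolute value. $\square$

*Proof of Lemma 3.2:* We use induction on $N$, starting from the empty case with $C_0=0$. Replacing $u$, $p$, $H$ by $u/\alpha$, $p/\beta$, $(\alpha/\beta)H$, we may assume that $\alpha=\beta=1$.

Put $w_j=\max\{1,|p_j|\}$, $W=\operatorname{diag}(w_j)$ and $I=\{j\mid|p_j|>1\}$. By (3.6), we have $I\subset J$ and $w_ju_j\le1$ for $j\in I$. Define $\tilde u_j=w_ju_j$ for $j\in I$, and $\tilde u_j=0$ otherwise.

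Apply Lemma A1 to $W^{-1}HW^{-1}$, $\tilde u$ and $W^{-1}p$, and write the resulting vector as $Wh$. Then
$$|h_j|\le\frac{2N}{w_j},\quad|(Hh)_j|\le2Nw_j\quad\text{for all }j,\qquad(u+h)_j(p+Hh)_j=0\quad\text{for }j\in I.\tag{A1}$$
Put $A=2N+1$. For every $t\in[0,1]$ it follows that
$$|(p+tHh)_j|\le A\quad(j\notin I),\qquad|(u+th)_j|\,|(p+tHh)_j|\le A^2\quad(j\in I).\tag{A2}$$

Let $t$ be the largest number in $[0,1]$ such that $(u+th)_j\ge0$ for all $j\in J$. If $t=1$, then (A1) and (A2) show that $h$ has the required properties, with constant $A$.

If $t<1$, then $(u+th)_l=0$ for some $l\in J$. Delete row and column $l$ from $H$, and delete component $l$ from $u+th$ and from $p+tHh$. By (A2), the remaining data satisfy (3.6) with $\alpha=\beta=A$. The induction hypothesis gives a vector $h'$, which we extend by $h'_l=0$.

The vector $th+h'$ satisfies the sign constraints, and its maximum norm is at most $A+AC_{N-1}$. It satisfies (3.7) for $j\ne l$ with the bound $AC_{N-1}$. It also satisfies (3.7) for $j=l$, because $(u+th+h')_l=0$. So the lemma holds with $C_N=A(1+C_{N-1})$. $\square$
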